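# Robust Filtering: Short Proofs and a Multivariate Correction

Claude

*Autonomous unpublished manuscript*

### Abstract

Calvet, Czellar and Ronchetti (2013) state two general theorems on robustified observation densities. The first asserts that integrating a truncated score along line segments gives a $C^1$ function satisfying their robustness condition. The second identifies the robust density closest to a univariate model in Kullback-Leibler divergence, when the untruncated region is an interval and two threshold equations hold. We prove the second theorem at full strength from one pointwise inequality, with no calculus of variations. The first cannot be proved at full strength, because its robustness claim fails for Gaussian densities in every dimension $p\ge2$. We give short proofs of its smoothness claim in all dimensions and of its robustness claim in the univariate and centered radial cases. We then change the formula so that both claims follow from the chain rule, in every dimension, for positive $C^1$ densities vanishing at infinity. A preliminary modification outside a ball removes the last restriction.

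**Keywords:** Huber function, impact function, Kullback-Leibler divergence, robust filter, single crossing, state-space model.

# 1 Introduction

In a state-space model, a hidden state $x_t$ is inferred from observations $Y_t=\{y_1,\dots,y_t\}$ in $\mathbb R^p$ through the update

$$\lambda(x_t|Y_t)\propto f(y_t|x_t,Y_{t-1})\,\lambda(x_t|Y_{t-1}). \tag{1.1}$$

When the observation density $f$ has light tails, a single outlier can dominate this update. Calvet, Czellar and Ronchetti (2013), henceforth CCR, therefore replace $f$ by a function whose score in $y_t$ is at most a constant $c$ divided by the size of the prediction error. Their construction theorem (Proposition 3 of CCR) truncates the score in the manner of Huber (1964) and integrates it. Their optimality theorem (Proposition 6 of CCR) finds the best univariate replacement. We work throughout with the version of June 2013. The journal article (Calvet, Czellar and Ronchetti, 2015) defines robustness differently, and we make no claim about it.

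The only earlier arguments for these two theorems that we know are those of CCR, but our tools have precedents. The inequality $\int fh/f^*\le1$ is the familiar certificate that $f^*$ is the Kullback-Leibler projection of $f$ on a convex class of densities $h$; see Patilea (2001), whose examples include monotone densities. We verify it by the classical single-crossing argument (Karlin and Novikoff, 1963). Song et al. (2021) showed, in private optimization, that a truncated gradient field need not be a gradient. Robustifying by an increasing transformation of the log-density is an idea found in Eguchi and Kano (2001); see also Aeberhard et al. (2021). Our part is to choose the transformation that gives CCR's bound with its exact constant.

Section 2 recalls the robustness condition. Section 3 first treats the construction theorem. Under CCR's assumptions its smoothness claim holds for all $p$, and its robustness claim holds for $p=1$. **For $p\ge2$ the robustness claim is false**, and we determine exactly which Gaussians violate it. We then give a different formula that works in every dimension for positive $C^1$ densities, after a modification outside a ball if the density does not vanish at infinity. The section ends with the optimality theorem, which we obtain in full under slightly weaker assumptions than CCR's. Section 4 applies the corrected construction to Gaussian models, and Section 5 concludes. The Appendix lists the assumptions and contains the proofs, none of which uses a result of CCR.

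# 2 The Robustness Condition

Fix the date, the state and the past observations, and write

$$f(y)=f(y|x_t,Y_{t-1}),\qquad m=\mathbb E(y_t|x_t,Y_{t-1}),\qquad \mu=\mathbb E(y_t|Y_{t-1}).$$

Let

$$L=\log f,\qquad S(y)=\|y-\mu\|\,\|\nabla L(y)\|.$$

Given a tuning constant $c>0$, a positive function $h$ satisfies the *robustness condition* if

$$\|y-\mu\|\,\|\nabla\log h(y)\|\le c\qquad\text{for all }y\in\mathbb R^p. \tag{2.1}$$

We omit the trivial case $c=0$, in which CCR's construction returns a constant.

Suppose that (1.1) is run with positive weights $h_x(y)$ in place of $f(y|x,Y_{t-1})$. The Kullback-Leibler divergence between the state distribution before and after the update is

$$D(y)=\log\mathbb E\,h_x(y)-\mathbb E\log h_x(y), \tag{2.2}$$

where $x\sim\lambda(\cdot|Y_{t-1})$. The *impact function* is $v'\nabla D(y)$. A disturbance $v$ is *admissible* if $\|v\|\le k\|y-\mu\|$, for a fixed $k>0$. At $y=\mu$ only $v=0$ is admissible, and the impact is zero. The following observation of CCR explains the role of (2.1).

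**Proposition 1 (Bounded impact)** *Suppose that each $h_x$ is positive, is $C^1$ and satisfies (2.1), and that the expectations in (2.2) are finite. Then the impact of every admissible disturbance is at most $2kc$ in absolute value.*

# 3 Robust Filters

## 3.1 The Line-Integral Solution

CCR's truncated score and nonnormalized robustified density can be written as

$$g(y)=\frac{c}{\max\{c,S(y)\}}\,\nabla L(y), \tag{3.1}$$

$$\log\tilde f(y)=L(m)+\int_0^1(y-m)'\,g[m+s(y-m)]\,ds. \tag{3.2}$$

Their construction theorem states that $\tilde f$ is $C^1$ and satisfies (2.1). The following parts of it are correct.

**Proposition 2 (Line-integral solution)** *Let $f$ be positive and $C^1$ (Assumption 1).*

*(i) Suppose that $p=1$, or that $m=\mu$ and $f$ depends only on $\|y-\mu\|$. Then $\nabla\log\tilde f=g$, so $\tilde f$ is $C^1$ and satisfies (2.1).*

*(ii) If Assumption 2 also holds, then $\tilde f\in C^1(\mathbb R^p)$ for every $p$.*

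## 3.2 Failure in Multivariate Gaussian Models

The proof of Lemma 2 in CCR uses the identity $v'\partial_{y-m}\,g=(y-m)'\partial_v\,g$. This identity treats the Jacobian of $g$ as symmetric, a property that truncation generally destroys. No other argument can close the gap.

**Proposition 3 (Gaussian counterexamples)** *Let $p\ge2$ and $c>0$, and let $f$ be the $\mathcal N(m,\Sigma)$ density. All the hypotheses of CCR's construction theorem hold. However:*

*(i) $\tilde f$ satisfies (2.1) if and only if $m=\mu$ and $\Sigma$ is a multiple of the identity.*

*(ii) If $\Sigma$ is not a multiple of the identity, then $\|y-\mu\|\,\|\nabla\log\tilde f(y)\|$ is unbounded.*

*(iii) For such a $\Sigma$, consider two equally likely states with observation distributions $\mathcal N(0,I)$ and $\mathcal N(0,\Sigma)$. The filter based on (3.2) has an unbounded impact function over the admissible disturbances.*

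In particular, (2.1) fails in the bivariate examples of Sections 4.1.2 and 4.2 of CCR. This removes a theoretical guarantee, but does not contradict the simulations reported there.

## 3.3 A $C^1$ Solution in Every Dimension

The field $\nabla L$ remains a gradient when it is multiplied by a continuous function of $L$. We therefore truncate by a common factor on each level set of $f$. Let

$$M(\ell)=\max\{S(y):L(y)=\ell\},$$

with $M(\ell)=0$ if the level set is empty, and define

$$\log\bar f(y)=L(m)+\int_{L(m)}^{L(y)}\frac{c}{\max\{c,M(\ell)\}}\,d\ell. \tag{3.3}$$

**Proposition 4 (Level-set solution)** *Let $f$ be a positive $C^1$ function on $\mathbb R^p$ that tends to zero at infinity. Then $M$ is finite and continuous, and the following statements hold.*

*(i) The function $\bar f$ is $C^1$, satisfies (2.1), and equals $f(m)$ at $m$. This remains true if $M$ is replaced by any continuous majorant.*

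*(ii) If $f$ satisfies (2.1), then $\bar f=f$. In all cases, $\bar f=f$ on any given ball once $c$ is large enough.*

*(iii) If $m=\mu$ and $f$ is a strictly decreasing function of $\|y-\mu\|$, then $\bar f=\tilde f$.*

Like $\tilde f$, the function $\bar f$ is not normalized.

**Remark 1 (No decay at infinity)** For an arbitrary positive $C^1$ density $f$, choose $R>0$ and put

$$f_R=\frac{f}{1+\chi f},\qquad \chi(y)=\big(\max\{0,\|y-m\|^2-R^2\}\big)^2.$$

The function $f_R$ is positive and $C^1$, equals $f$ on the ball $\|y-m\|\le R$, and tends to zero because $f_R\le1/\chi$ outside that ball. Applying (3.3) to $f_R$ gives, for every $c>0$, a $C^1$ solution of (2.1) that equals $f(m)$ at $m$. For large $c$ it equals $f$ on the whole ball. A smooth robust replacement is thus available for every density allowed by CCR.

## 3.4 Optimality among Piecewise Differentiable Densities

Let $p=1$ and $c>1$. Denote by $\mathcal H$ the class of positive, integrable, continuous and piecewise $C^1$ functions $h$ whose one-sided derivatives satisfy

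$$|(y-\mu)\,\partial_\pm\log h(y)|\le c\qquad\text{for all }y. \tag{3.4}$$

Let $F$ be the distribution function of $f$. Suppose that the thresholds $a<\mu<b$ solve

$$(\mu-a)f(a)=(c-1)F(a),\qquad (b-\mu)f(b)=(c-1)[1-F(b)], \tag{3.5}$$

and define

$$f^*(y)=\begin{cases} f(a)\left(\dfrac{\mu-a}{\mu-y}\right)^{c} & \text{if } y<a,\\[2mm] f(y) & \text{if } a\le y\le b,\\[1mm] f(b)\left(\dfrac{b-\mu}{y-\mu}\right)^{c} & \text{if } y>b.\end{cases} \tag{3.6}$$

Equations (3.5) say that each power tail has the same mass as the tail of $f$ that it replaces. Hence $f^*$ integrates to one. It is CCR's candidate, whose normalizing constant is therefore equal to one.

**Proposition 5 (Optimal robust density)** *Let $f$ be a positive $C^1$ density on $\mathbb R$, let $c>1$, and suppose that $\{S\le c\}$ is an interval (Assumptions 1 and 3). If $a$ and $b$ solve (3.5), then for every $\alpha>0$ the function $\alpha f^*$ belongs to $\mathcal H$ and is the unique minimizer of*

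$$KL(f,h)=\int f\log(f/h)$$

*over all $h\in\mathcal H$ with $\int h=\alpha$.*

This contains both parts of CCR's optimality theorem. The idea of the proof is that, moving outward along either tail, $f-f^*$ has integral zero and passes once from nonnegative to nonpositive values, while $h/f^*$ is nondecreasing. Their product therefore has a nonpositive integral.

# 4 Application to Gaussian Models

Let $f$ be the $\mathcal N(m,\Sigma)$ density, and put $A=\Sigma^{-1}$,

$$\rho=\sqrt{(y-m)'A(y-m)},\qquad K=\max_{\|u\|=1}\frac{\|Au\|}{u'Au},\qquad \delta=\|A\|^{1/2}\|m-\mu\|,$$

where $\|A\|$ is the operator norm. Then $L(y)=L(m)-\rho^2/2$, and

$$S(y)\le\big(\|y-m\|+\|m-\mu\|\big)\,\|A(y-m)\|\le K\rho^2+\delta\rho .$$

The right-hand side depends only on $L(y)$. Extended by zero to levels above $L(m)$, it is a continuous majorant of $M$. With this majorant, (3.3) becomes

$$\log\bar f(y)=L(m)-\int_0^\rho\min\left\{s,\frac{c}{Ks+\delta}\right\}ds .$$

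If $\rho_0$ is the positive root of $K\rho_0^2+\delta\rho_0=c$, we obtain

$$\bar f(y)=\begin{cases} f(y) & \text{if }\rho\le\rho_0,\\[1mm] f(m)\,e^{-\rho_0^2/2}\left(\dfrac{K\rho_0+\delta}{K\rho+\delta}\right)^{c/K} & \text{if }\rho>\rho_0.\end{cases} \tag{4.1}$$

By Proposition 4(i), this function is $C^1$ and satisfies (2.1) for all $m$, $\mu$ and positive definite $\Sigma$. It is integrable exactly when $c>pK$. It requires one quadratic root, whereas CCR's Gaussian formula requires the roots of a quartic. When $m=\mu$ and $\Sigma=\sigma^2I$, we have $K=1$ and $\delta=0$, and (4.1) reduces to equation (3.12) of CCR.

# 5 Conclusion

CCR's univariate optimality theorem follows from a single crossing in each tail and the inequality $\log x\le x-1$. This replaces the Euler-Lagrange equation, the multiplier function, the Gâteaux derivative and the integration by parts on the real line. The same argument checks that the candidate satisfies the constraints.

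Their construction theorem is immediate in one dimension and false as stated in higher dimensions. Truncating on level sets restores smoothness and robustness with the same constant. We do not claim that the resulting multivariate function is optimal, and we have not studied its statistical efficiency.

# A General Assumptions

Each assumption concerns the fixed state, history and tuning constant.

**Assumption 1 (Observation density)** *The density $f$ is positive and belongs to $C^1(\mathbb R^p)$.*

**Assumption 2 (Critical set)** *The density $f$ is $C^2$, and each segment $[m,z]$, $z\in\mathbb R^p$, contains finitely many points of $\{S=c\}$.*

**Assumption 3 (Untruncated region)** *The dimension is $p=1$, and $\mathcal R=\{y:S(y)\le c\}$ is an interval.*

CCR's construction theorem imposes Assumptions 1 and 2 for every $c$, together with finite entropy. Their optimality theorem imposes Assumptions 1 and 3 for every $c>1$, together with finite entropy and $f\in C^2$.

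# B Proofs

## Proof of Proposition 1

This is CCR's argument, included for completeness. Fix $y\ne\mu$. On a small ball around $y$, (2.1) bounds $\|\nabla\log h_x\|$ uniformly in $x$. Hence $\|\nabla h_x\|\le Ch_x(y)$ on that ball, with $C$ independent of $x$. We may therefore differentiate (2.2) under the expectations:

$$\nabla D(y)=\frac{\mathbb E[h_x(y)\nabla\log h_x(y)]}{\mathbb E\,h_x(y)}-\mathbb E\,\nabla\log h_x(y).$$

Each term is an average of vectors of norm at most $c/\|y-\mu\|$, so $|v'\nabla D(y)|\le2kc$. □

## Proof of Proposition 2

Translate so that $m=0$.

(i) The field $g$ is continuous and satisfies $\|y-\mu\|\,\|g(y)\|\le c$. If $p=1$, then $\log\tilde f(y)=L(0)+\int_0^y g$, whose derivative is $g$. In the radial case, $g(y)=\gamma(\|y\|)\,y/\|y\|$ for a continuous $\gamma$ with $\gamma(0)=0$. Then $\log\tilde f(y)=L(0)+\int_0^{\|y\|}\gamma$, whose gradient is $g$.

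(ii) By (3.1), $g$ is locally Lipschitz, and it is $C^1$ on the open set $\{S\ne c\}$. Thus $G(y)=\int_0^1g(sy)\,ds$ is locally Lipschitz. If $y\ne0$, then $S(sy)\neq c$ for all but finitely many $s\in[0,1]$. Dominated convergence, with a local Lipschitz constant of $g$ as the bound, shows first that $G$ is differentiable at $y$, with Jacobian

$$JG(y)=\int_0^1s\,Jg(sy)\,ds,$$

and then that $JG$ is continuous at $y$.

Hence $\log\tilde f(y)=L(0)+y'G(y)$ is $C^1$ away from the origin, with gradient $G(y)+JG(y)'y$. This gradient tends to $G(0)$ as $y\to0$, because $JG$ is bounded near the origin. Finally, $G(0)$ is the gradient at the origin, since $y'G(y)=y'G(0)+o(\|y\|)$. □

## Proof of Proposition 3

Translate so that $m=0$, and let $A=\Sigma^{-1}$. The density is positive and smooth and has finite entropy. On any nondegenerate segment starting at $0$, the function $S^2$ is a polynomial of degree four, so Assumption 2 holds for every $c$.

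For a unit vector $u$, let $\beta(u)=u'Au/\|Au\|$. Definitions (3.1) and (3.2) give

$$\log\tilde f(ru)=L(0)-\int_0^r\min\left\{s\,u'Au,\ \frac{c\,\beta(u)}{\|su-\mu\|}\right\}ds, \tag{B.1}$$

and consequently

$$\log\tilde f(ru)=-c\,\beta(u)\log r+O(1)\qquad(r\to\infty). \tag{B.2}$$

By the Cauchy-Schwarz inequality, $\beta(u)\le1$, with equality exactly at the eigenvectors of $A$.

(ii) Choose a unit eigenvector $e$ and a unit vector $u$ that is not an eigenvector. By (B.2),

$$\log\tilde f(ru)-\log\tilde f(re)\to\infty.$$

The points $ru$ and $re$ are joined by a circular arc of length at most $\pi r$, lying at distance at least $r-\|\mu\|$ from $\mu$. If $\|y-\mu\|\,\|\nabla\log\tilde f(y)\|$ were bounded by $C$, the difference above would be at most $C\pi r/(r-\|\mu\|)$ for large $r$. This is a contradiction.

(iii) Here $\mu=0$. Let $\tilde f_1$ and $\tilde f_2$ be the two robustified densities and $\Delta=\log(\tilde f_2/\tilde f_1)$. Then (2.2) reads $D=\log\cosh(\Delta/2)$. By (B.2), $D(re)$ stays bounded while $D(ru)\to\infty$. The same arcs show that $k\|y\|\,\|\nabla D(y)\|$, which is the largest admissible impact at $y$, is unbounded.

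(i) Sufficiency is Proposition 2(i). By part (ii), it remains to exclude $\Sigma=\sigma^2I$ with $\mu\ne0$. In that case $\beta\equiv1$. For large $r$, (B.1) shows that the radial derivative of $\log\tilde f$ equals $-c/\|y-\mu\|$ everywhere on the sphere $\|y\|=r$. Condition (2.1) would force all tangential derivatives to vanish, making $\tilde f$ constant on this connected sphere.

But for $u=\mu/\|\mu\|$ we have $\|su-\mu\|<\|-su-\mu\|$ for all $s>0$. The integrand in (B.1) is thus at least as large for $u$ as for $-u$, and strictly larger for large $s$. Hence $\tilde f(ru)<\tilde f(-ru)$ for large $r$. □

## Proof of Proposition 4

The sets $\{L\ge\ell\}$ are compact, so $M$ is finite. Let $\ell_n\to\ell$. Maximizers of $S$ on the nonempty level sets $\{L=\ell_n\}$ stay in a compact set, and their cluster points lie in $\{L=\ell\}$. Hence $\limsup M(\ell_n)\le M(\ell)$.

The inequality $\liminf M(\ell_n)\ge M(\ell)$ is trivial if $M(\ell)=0$. Otherwise $M(\ell)=S(y)>0$ at some $y$ with $L(y)=\ell$, and so $\nabla L(y)\ne0$. The intermediate value theorem in the direction $\nabla L(y)$ gives points $y_n\to y$ with $L(y_n)=\ell_n$ for large $n$. Then $M(\ell_n)\ge S(y_n)\to M(\ell)$. Thus $M$ is continuous.

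By the chain rule, $\bar f$ is $C^1$ and

$$\nabla\log\bar f(y)=\frac{c}{\max\{c,M(L(y))\}}\,\nabla L(y). \tag{B.3}$$

Since $S(y)\le M(L(y))$, condition (2.1) follows. The same holds for any continuous majorant of $M$, and $\bar f(m)=f(m)$ by definition. This proves (i).

If $f$ satisfies (2.1), then $M\le c$ and the integrand in (3.3) is one. In general, enlarge the given ball to a closed ball $B$ containing $m$. The integrand is one on the compact interval $L(B)$ as soon as $c\ge\max_{L(B)}M$. This proves (ii).

In case (iii), the level sets are spheres centered at $\mu$, on each of which $S$ is constant. So (B.3) equals $g$, and Proposition 2(i) gives $\bar f=\tilde f$. □

## Proof of Proposition 5

Translate so that $\mu=0$. We treat the right tail; the left tail follows by reflection. Put $q(y)=y^cf(y)$ for $y>0$. By (3.6) and (3.5),

$$\frac{f}{f^*}=\frac{q}{q(b)}\quad\text{on }[b,\infty),\qquad\int_b^\infty(f-f^*)=0. \tag{B.4}$$

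**Single crossing.** The interval $\mathcal R$ contains a neighborhood of $0$. Let $\tau\in(0,\infty]$ be its right endpoint. Since $y(\log q)'=c+yL'$, the function $q$ is nondecreasing on $(0,\tau)$. Beyond $\tau$, the continuous function $yL'$ is either always above $c$ or always below $-c$. Integrability of $f$ excludes the first case, so $q$ is strictly decreasing beyond $\tau$.

If $b\ge\tau$, then $f<f^*$ on $(b,\infty)$, contrary to (B.4). Hence $[0,b]\subset\mathcal R$, and likewise $[a,0]\subset\mathcal R$. The power tails satisfy (3.4) with equality, so $f^*$ and its positive multiples belong to $\mathcal H$.

On $[b,\infty)$, once $q$ falls below $q(b)$ it stays below. There is therefore a finite $z\ge b$ such that

$$f\ge f^*\ \text{ on }[b,z],\qquad f\le f^*\ \text{ on }[z,\infty). \tag{B.5}$$

If $q$ never falls below $q(b)$, then (B.4) forces $f=f^*$ on the tail, and we take $z=b$.

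**The pointwise inequality.** Let $h\in\mathcal H$ have mass $\alpha$, and put $w=h/f^*$. On $[b,\infty)$, the ratio $w$ is a positive multiple of $y^ch(y)$, which is nondecreasing by (3.4). By (B.5), $(f-f^*)\,[w-w(z)]\le0$ there. Equivalently,

$$fw\le h+w(z)\,(f-f^*)\qquad\text{on }[b,\infty).$$

Integrating and using (B.4) gives $\int_b^\infty fw\le\int_b^\infty h$. The same holds on the left tail, and $fw=h$ on $[a,b]$. Therefore

$$\int fw\le\alpha. \tag{B.6}$$

**Optimality and uniqueness.** The ratio $f/f^*$ is continuous and is at most one outside a compact set, so $KL(f,\alpha f^*)$ is finite. By $\log x\le x-1$ and (B.6),

$$KL(f,h)-KL(f,\alpha f^*)=-\int f\log\frac w\alpha\ \ge\ \int f\left(1-\frac w\alpha\right)\ \ge\ 0,$$

where the left-hand side may be $+\infty$. Since $f>0$ and $w$ is continuous, the first inequality is strict unless $w\equiv\alpha$, that is, unless $h=\alpha f^*$. □
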